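# Noisy Low Rank Column-wise Sensing without Sample Splitting: A Sharp Stability Threshold for AltGDmin at Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Vaswani's guarantee for AltGDmin in noisy low rank column-wise sensing uses fresh samples in every iteration and $m\gtrsim\log q$ measurements of each column of an $n\times q$ rank-$r$ matrix. We ask how far $m$ can be lowered when the samples are reused. We take the rank, condition number and incoherence to be constants, the noise-to-signal ratio NSR to be below a small constant, $m$, $n/m$ and $mq/n$ to be above a large constant, and $mq/n\le2^m$. Let $\epsilon^2=n\,\mathrm{NSR}/(mq)$. As $q\to\infty$ and $\epsilon\to0$, there is a sharp transition at $m-r+1=\log q/\log(1/\epsilon)$. Above it, the least squares solution is accurate and is an attracting fixed point of the algorithm. Below it, the algorithm has no stable fixed point within a constant distance of the true subspace. A constant factor further down, every matrix that minimizes the least squares cost to within a factor $1+q^{-1/3}$ has relative error at least $q^{1/36}$.

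## I. Introduction

The Alternating Gradient Descent and Minimization (AltGDmin) algorithm for low rank column-wise sensing (LRCS) is analyzed in [1], [2] with sample splitting. Nayer and Vaswani list this as a limitation and report that their experiments do not need it [2, Sec. VI]. This work shows that, when there is noise, reusing the samples forces a lower bound on the number of measurements per column.

### A. Problem Setting

Let $X^*=U^*B^*$ be an $n\times q$ matrix of rank $r$, where $U^*$ has $r$ orthonormal columns. Its extreme nonzero singular values are $\sigma_1^*$ and $\sigma_r^*$, and $\kappa=\sigma_1^*/\sigma_r^*$. We observe
$$y_k=A_kx_k^*+v_k,\qquad k\in[q].$$
The known $m\times n$ matrices $A_k$ have $\mathcal N(0,1)$ entries, the vectors $v_k$ have $\mathcal N(0,\sigma_v^2)$ entries, and all entries are independent. Define
$$\mathrm{NSR}=\frac{q\sigma_v^2}{\sigma_r^{*2}},\qquad\Lambda=\frac{mq}{n},\qquad\epsilon=\sqrt{\frac{\mathrm{NSR}}{\Lambda}},\qquad\nu=m-r+1.$$
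Up to constants, $\epsilon$ is the subspace accuracy allowed by the per-iteration bound on $mq$ in [1].

**Assumption 1 (Incoherence).** Each column of $B^*$ has norm at most $\mu\sqrt{r/q}\,\sigma_1^*$.

**Assumption 2 (Regime).** For a large enough constant $C_0$,
$$C_0\le m\le n/C_0,\qquad C_0\le\Lambda\le2^m,\qquad0<\mathrm{NSR}\le1/C_0.$$

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $e_i$ for the canonical basis vectors. The projector onto the column span of $G$ is $\Pi_G$, and $\Pi_G^\perp=I-\Pi_G$. The subspace distance is $\mathrm{SD}(U,U^*)=\|\Pi_U^\perp U^*\|$.

All constants, including $C_0$, depend only on $r,\kappa,\mu$ and the step size constant $\gamma$ below. The letters $c,C$ are reused and do not depend on $C_0$. In the proofs, $o(1)$ is a deterministic quantity that can be made arbitrarily small by increasing $C_0$. "Whp" means with probability (w.p.) at least $1-C/q$.

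### B. Contribution

Under these assumptions, we find the number of measurements per column that AltGDmin needs, when it reuses its samples, to have a stable fixed point near $U^*$. For $n=q$ and a small constant NSR it is $(2+o_q(1))\log q/\log\log q$. For this version of the algorithm, then, the factor $\log q$ in [1] can be lowered by order $\log\log q$ and no further.

We also show that a better optimizer is no remedy. A constant factor below the threshold, all sufficiently accurate minimizers of the cost are far from $X^*$ with probability tending to one.

| Method | Reuses samples | Measurements per column | Conclusion |
|---|---|---|---|
| AltGDmin [1] | no | $\gtrsim\log q\cdot\max(1,\mathrm{NSR}/\epsilon_0^2)$ per iteration | subspace error $\epsilon_0$ |
| Least squares [7], two-phase GD [8] | yes | $\gtrsim n$ | accurate |
| **AltGDmin (this work)** | yes | $\nu\ge(1+\iota)m_*$ | accurate attracting fixed point |
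| **AltGDmin (this work)** | yes | $\nu\le(1-\iota)m_*$ | no stable fixed point near $U^*$ |
| **Near-minimizers (this work)** | yes | $m\le m_*/(108(r+1))$ | error diverges |

*Table I. Here $m_*=\log q/\log(1/\epsilon)$, and $r,\kappa,\mu$ and $\iota>0$ are constants. Our rows need Assumptions 1 and 2, with $q\to\infty$ and $\epsilon\to0$.*

### C. Related Work

AltGDmin and close variants were introduced in [2]–[4], and the noisy case is treated in [1], [4]. Spectral estimators attain nearly minimax subspace rates [5], [6]. The least squares estimator [7] and a first order method that reuses samples [8] have been analyzed for $m\gtrsim n$. Trace norm regularization has guarantees for small $m$ [9]. In phase retrieval and matrix completion, leave-one-out arguments show that sample splitting is unnecessary [10]. We know of no published obstruction to removing it in LRCS.

Our proofs borrow several ideas. The leave-one-out construction and its reaction term follow the cavity method, as in [11]. The measure zero argument follows [12]. The proof of Theorem 2.4 compares one column with total least squares [13]. Orthogonal regression estimators of that kind are known to have infinite moments in fixed dimension (see [14]). The comparison adapts the Alexandrov–Bakelman–Pucci technique of touching a function from below [15]. Standard Gaussian and net bounds are from [16].

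## II. AltGDmin without Sample Splitting

AltGDmin is a method for the problem
$$f_{\min}=\inf_{\operatorname{rank}X\le r}f(X),\qquad f(X)=\sum_k|y_k-A_kx_k|^2.\tag{1}$$
When all samples are used in each step, one iteration is
$$b_k=(A_kU)^\dagger y_k,\qquad U^+=\mathrm{QR}\Big(U-\frac\eta m\sum_kA_k^\top(A_kUb_k-y_k)b_k^\top\Big).$$
As in [1], $\eta=\gamma/\sigma_1^{*2}$ for a constant $0<\gamma\le1/2$.

This defines a map $\mathcal T$ on $r$-dimensional subspaces. Its domain consists of the subspaces for which every $A_kU$ has rank $r$. A fixed point is *stable* if the differential of $\mathcal T$ there has spectral radius at most one. It is *attracting* if the radius is less than one.

**Corollary 2.1.** *Consider a sequence of problems satisfying Assumptions 1 and 2, with $r,\kappa,\mu,\gamma$ fixed, $q\to\infty$ and $\epsilon\to0$. The following hold with probability tending to one.*

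1. *If $\limsup\nu\log(1/\epsilon)/\log q<1$, then $\mathcal T$ has no stable fixed point with $\mathrm{SD}(U,U^*)\le c_0$, where $c_0>0$ is a constant.*
2. *If $\liminf\nu\log(1/\epsilon)/\log q>1$, then $\mathcal T$ has an attracting fixed point with $\mathrm{SD}(U,U^*)\le C\epsilon$.*

*For fixed $m$, the two conditions can be weakened to $q\epsilon^\nu\to\infty$ and $q\epsilon^\nu\to0$ respectively.*

This follows by substitution into the next two theorems.

**Theorem 2.2 (Instability).** *Let Assumptions 1 and 2 hold, and let $q\epsilon^\nu\ge1$. W.p. at least $1-\exp(-q(c\epsilon)^\nu)-\epsilon^{\nu/30}$, no fixed point with $\mathrm{SD}(U,U^*)\le c_0$ is stable. Moreover, the initial subspaces from which the algorithm converges to such a fixed point form a set of measure zero.*

**Theorem 2.3 (Stability).** *Let Assumptions 1 and 2 hold. On an event $\mathcal G$ of probability at least $1-q(C\epsilon)^\nu-C/q$, the map $\mathcal T$ has a fixed point $\hat U$ with $\mathrm{SD}(\hat U,U^*)\le C\epsilon$ and spectral radius at most $1-\gamma/(2\kappa^2)$. The corresponding $\hat X=\hat U\hat B$ is the unique minimizer of (1), and*
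$$\mathbb E\big[|\hat X-X^*|^2\,\mathbf 1_{\mathcal G}\big]\le C(\epsilon^2+\mathrm{NSR}/m)\,|X^*|^2.$$

The last result applies to any algorithm for (1).

**Theorem 2.4 (Near-minimizers).** *Let Assumptions 1 and 2 hold. Put $d=m(r+1)$ and let $0<\delta\le\epsilon^{18d}$. W.p. at least $1-C/(q\delta^2)$, every $X$ of rank at most $r$ with $f(X)\le(1+\delta)f_{\min}$ satisfies*
$$|X-X^*|\ge\epsilon^{3d}\,\delta^{-1/6}\,|X^*|.$$

*Discussion.* For $n=q$ and fixed $m$, the transition occurs at $\mathrm{NSR}\asymp q^{-2/(m-r+1)}$, so polynomially small noise already destroys stability. If $m\log(1/\epsilon)\le\log q/(108(r+1))$, then Theorem 2.4 with $\delta=q^{-1/3}$ gives relative error at least $q^{1/36}$. By Theorem 2.3, this range of $m$ is optimal up to a constant factor.

These results do not conflict with [1], which splits samples and assumes $m\gtrsim\log q$. Theorem 2.2 concerns convergence to fixed points. It does not exclude iterates that oscillate near $U^*$ or approach a subspace where the update is undefined. The attraction in Theorem 2.3 is local. We have not optimized the constants or tracked their dependence on $r$.

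## III. Proof Outline

We build a reference point from the well conditioned columns. About $q\epsilon^\nu$ of the other columns are nearly singular there. If there are none, the reference point is an attracting fixed point. If there are many, we show that some stay nearly singular at any stable fixed point, which is a contradiction.

### A. Coordinates and a reference point

Multiply $X^*,y_k,v_k$ by $\sqrt q/\sigma_r^*$, and divide $A_k,y_k,v_k$ by $\sqrt m$. Write $\sigma^2=\mathrm{NSR}$. Now $A_k$ has $\mathcal N(0,1/m)$ entries, $v_k\sim\mathcal N(0,\sigma^2I/m)$, and
$$qI\preceq B^*B^{*\top}\preceq\kappa^2qI,\qquad|b_k^*|\le M:=\mu\kappa\sqrt r.$$
The map $\mathcal T$ is unchanged if we drop its factor $1/m$ and set $\eta=\gamma/(\kappa^2q)$.

Complete $U^*$ to an orthogonal matrix $[U^*,U_\perp]$. We represent the span of $U^*+U_\perp W$ by $W$. The matrices $G_k=A_kU^*$ and $H_k=A_kU_\perp$ are independent. Let $H_I$ be the vertical stack of the $H_k$ with $k\in I$, and put
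$$s_k=\sigma_{\min}(G_k),\qquad\tau_k=1+|v_k|/\sigma+1/s_k.$$
The squared distance of a column of $G_k$ from the span of the others is distributed as $\chi^2_\nu/m$. The least of these distances lies in $[s_k,\sqrt r s_k]$. Hence
$$(cx)^\nu\le\Pr(s_k\le x)\le(Cx)^\nu,\tag{2}$$
where the lower bound needs $x\le1$.

Let $\ell_k(D)=\min_b|y_k-(G_k+D)b|^2$ and $F(W)=\sum_k\ell_k(H_kW)$. If $\hat G=G_k+D$ has least singular value $\hat s>0$, the minimizer and the residual are
$$b=b_k^*+\hat G^\dagger(v_k-Db_k^*),\qquad z=\Pi_{\hat G}^\perp(v_k-Db_k^*).\tag{3}$$
Also $\|\Pi_{\hat G}-\Pi_{G_k}\|\le\|D\|/s_k$. Expanding the square and minimizing over the change in $b$ gives
$$\ell_k(D+E)=\ell_k(D)-2\langle\phi_k(D),E\rangle+Q_k(E)+O(|E|^3),$$
where $\phi_k(D)=zb^\top$ and
$$Q_k(E)=|\Pi^\perp_{\hat G}Eb|^2+2\langle Eb,\hat G^{\dagger\top}E^\top z\rangle-|\hat G^{\dagger\top}E^\top z|^2.\tag{4}$$

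By the normal equations, the gradient in the algorithm is orthogonal to $U$. Thus $\mathcal T$ is a gradient step for $F/2$ on the Grassmannian, and its fixed points are the critical points of $F$. At such a point its differential has eigenvalues $1-\eta\lambda$. Here $\lambda$ ranges over the eigenvalues of the form $\sum_kQ_k(H_k\Delta)$ relative to the metric
$$|(I+WW^\top)^{-1/2}\Delta(I+W^\top W)^{-1/2}|^2.\tag{5}$$

**Lemma 3.1.** *There are constants $s_0,c_1>0$ such that the following hold whp.*

1. *$\sum_k\tau_k^6\le Cq$.*
2. *For all $I$, $\|H_I\|^2\le C(n/m+\#I)$. If $\#I\le n/(100m)$, then $\lambda_{\min}(H_IH_I^\top)\ge n/(4m)$.*
3. *For all $\Delta$ and all real $\alpha$,*
$$\sum_k|\Pi_{G_k}^\perp(\alpha v_k-H_k\Delta b_k^*)|^2=(1\pm o(1))(\alpha^2\sigma^2q+|\Delta B^*|^2).$$
4. *For all $|W|\le c_1$, the set $I_1(W)$ of indices with $s_k<s_0$, $|v_k|>1$ or $|H_kW|>s_0/2$ has size at most $n/(200m)$.*
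5. *Suppose that an $r$-dimensional subspace has least squares cost at most $2\sigma^2q$, with at most one column omitted. Then it is represented by some $W$ with $|W|\le C\sigma$, and that cost is at least $(1-o(1))\sigma^2q+q|W|^2$.*

The proof is in Appendix A. Items 2 and 4 let us move one column while holding the exceptional ones fixed. For $|W|\le c_1$ and any $k$, there is a linear map $E\mapsto\Delta$ with
$$\begin{gathered}H_k\Delta=E,\qquad H_j\Delta=0\ \text{ for }j\in I_1(W)\setminus\{k\},\\ |\Delta|^2\le\frac{4m}{n}|E|^2,\qquad\sum_j|H_j\Delta|^2\le C\Lambda|E|^2.\end{gathered}\tag{6}$$

We fix a small constant $\rho$, then $c_0$, then $C_0$. In inequalities where $\rho$ is displayed, $C$ does not depend on $\rho$. Call $k$ *tame* if
$$s_k\ge\rho^{-2}\epsilon\,(1+|v_k|/\sigma),$$
and *wild* otherwise. A tame index has $|v_k|/s_k\le\rho^2\sqrt\Lambda$.

Put $\theta_k=\rho+|v_k|/s_k$ and $w_k=\theta_k+\theta_k^2$. On the ball $|D|\le\rho s_k$, (3) gives $|b-b_k^*|+|z|/\hat s\le C\theta_k$. So by (4), on this ball,
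$$\big|Q_k(E)-|\Pi_{G_k}^\perp Eb_k^*|^2\big|\le Cw_k|E|^2.\tag{7}$$
Let $\bar D$ be the point of the ball nearest to $D$. For tame $k$, define
$$\tilde\phi_k(D)=\phi_k(\bar D)-\Pi_{G_k}^\perp(D-\bar D)b_k^*b_k^{*\top}.$$
For wild $k$, set $\tilde\phi_k=0$. By (3),
$$|\tilde\phi_k(D)|\le C(1+|v_k|/s_k)(|v_k|+|D|).\tag{8}$$
Finally, let $\mathcal F(W)=-\sum_kH_k^\top\tilde\phi_k(H_kW)$. This field depends only on the tame columns.

**Lemma 3.2 (Reference point).** *There are random variables $\xi_k\ge1+|v_k|/\sigma$, with $\xi_k$ independent of $G_k$ and $\mathbb E\xi_k^j\le C^j$ for $1\le j\le2m$, such that the following hold whp.*

1. *For all $\Delta$, $\sum_{k\text{ tame}}w_k|H_k\Delta|^2\le C\rho q|\Delta|^2$.*
2. *For all $W,\Delta$, $\ \frac q2|\Delta|^2\le\langle\mathcal F(W+\Delta)-\mathcal F(W),\Delta\rangle\le2\kappa^2q|\Delta|^2$. Hence $\mathcal F$ has a $(2/q)$-Lipschitz inverse $\Psi$.*
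3. *The point $W_0=\Psi(0)$ satisfies $|W_0|\le C\epsilon$, and $|H_kW_0|\le C\epsilon\xi_k$ for all $k$. These constants do not depend on $\rho$.*

The proof is in Appendix B. Let $I_0=\{k:s_k<\rho^{-2}\epsilon\xi_k\}$. Every $k\notin I_0$ is tame and has $|H_kW_0|\le\rho s_k/2$. Conditioning on $\xi_k$ and using (2) gives
$$\mathbb E\sum_{k\in I_0}\xi_k^2\le q(C\epsilon)^\nu.\tag{9}$$

### B. Proof of the instability result, Theorem 2.2

Put $p=\epsilon^\nu$ and $N=qp^{0.9}$. By (9), w.p. at least $1-p^{0.04}$,
$$\#I_0\le\sum_{k\in I_0}\xi_k^2\le qp^{0.95}.$$
Assume this and the conclusions of Lemmas 3.1 and 3.2. Suppose that $W$ is a stable fixed point within distance $c_0$ of $U^*$, so that $|W|\le2\sqrt r\,c_0$. Write $I_1=I_1(W)$, and let $\hat G_k,\hat s_k,b_k,z_k$ be the quantities in (3) at $D=H_kW$.

*1) What stability implies.* By (5), stability gives
$$0\le\sum_jQ_j(H_j\Delta)\le(2/\eta)|\Delta|^2\quad\text{for all }\Delta.$$
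For $j\notin I_1$, (3) and (4) give $|Q_j(E)|\le C|E|^2$. Choosing $\Delta$ as in (6), we get $|Q_k(E)|\le C\Lambda|E|^2$ for every $k$ and $E$.

Test this with $E=uw^\top$ for unit vectors $u,w$.

- If $u$ is orthogonal to $z_k$ and to the columns of $\hat G_k$, and $w$ is parallel to $b_k$, then $Q_k(E)=|b_k|^2$.
- If $u=z_k/|z_k|$ and $w$ is the last right singular vector of $\hat G_k$, then $Q_k(E)=\langle w,b_k\rangle^2-|z_k|^2/\hat s_k^2$.

Therefore, for all $k$,
$$|b_k|\le C\sqrt\Lambda,\qquad|z_k|\le C\sqrt\Lambda\,\hat s_k.\tag{10}$$

*2) Few columns separate $W$ from $W_0$.* Let $\Delta=W-W_0$ and $R_k=\phi_k(H_kW)-\tilde\phi_k(H_kW)$. Since $W$ is a critical point,
$$\mathcal F(W)=\sum_kH_k^\top R_k.$$
The matrix $R_k$ vanishes outside $I_0\cup I_2$, where
$$I_2=\{k\notin I_0:|H_k\Delta|>\rho s_k/2\}.$$
By (3), (8) and (10), $|R_k|\le Ct_k(|v_k|+|H_kW|)$, where $t_k=\sqrt\Lambda$ on $I_1$ and $t_k=1$ elsewhere.

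On $I_0$ we have $|v_k|+|H_kW|\le\xi_k+|H_k\Delta|$. On $I_2$ we have $|H_kW|\le2|H_k\Delta|$ and $|v_k|\le2\rho^{-1}(|v_k|/s_k)|H_k\Delta|$. Thus
$$|R_k|\le C\sqrt\Lambda\,\xi_k\mathbf 1_{k\in I_0}+C\big(\rho\Lambda\mathbf 1_{k\in I_1}+\rho^{-1}\mathbf 1_{k\in I'}\big)|H_k\Delta|,\tag{11}$$
where $I'=(I_0\cup I_2)\setminus I_1$. Since $s_k\ge s_0$ outside $I_1$, we have $\#I'\le\#I_0+Cq|\Delta|^2/\rho^2$. Lemma 3.2 and item 2 of Lemma 3.1 now give
$$\frac q2|\Delta|^2\le\sum_k|R_k||H_k\Delta|\le Cq\sqrt{\Lambda p^{0.95}}\,|\Delta|+C\Big(\rho+\frac{c_0^2}{\rho^3}+o(1)\Big)q|\Delta|^2.$$
The last term is at most $q|\Delta|^2/4$, so $|\Delta|^2\le C\Lambda p^{0.95}$.

Tame indices have $s_k\ge\epsilon$, so $\#I_2\le Cq|\Delta|^2/\epsilon^2$. Also (11) gives $\sum_k|R_k|^2\le C\Lambda^3qp^{0.95}$. Since $\Lambda\le\epsilon^{-2}$ and $\nu$ is large, $R=(R_k)$ belongs to
$$\mathcal P=\{R:\text{at most }N\text{ blocks are nonzero, and }|R|^2\le N\}.$$

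*3) Each wild column mainly feels its own force.* The next lemma is proved in Appendix B.

**Lemma 3.3.** *Suppose $qp\ge1$. Outside an event of probability $p$, the following holds whenever Lemmas 3.1 and 3.2 hold and at most $N$ indices are wild. For every $R\in\mathcal P$ there is an $r\times r$ matrix $\Gamma$ with $\|\Gamma\|\le C/\Lambda$ and*
$$\sum_{k\text{ wild}}\Big|H_k\Big(\Psi\big(\textstyle\sum_jH_j^\top R_j\big)-W_0\Big)-R_k\Gamma\Big|^2\le Cqp^{1.7}.$$

Write $G_k^0=G_k+H_kW_0$. For wild $k$ we have $R_k=z_kb_k^\top$, so
$$\hat G_k=G_k^0+z_kb_k^\top\Gamma+E_k,\qquad\sum_{k\text{ wild}}|E_k|^2\le Cqp^{1.7}.\tag{12}$$

*4) A column that violates stability.* Let $\epsilon'=c_2\epsilon$ for a small constant $c_2$. Let $h_k$ be the last right singular vector of $G_k$. Call $k$ *critical* if
$$s_k\le\epsilon',\qquad|H_kW_0h_k|\le\epsilon',\qquad|\Pi^\perp_{G_k^0}y_k|\ge\sigma/2.$$
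For this definition, set $W_0=0$ unless $\mathcal F$ has a unique zero and that zero has norm at most $C\epsilon$.

An index with $s_k\le\epsilon'$ is wild whatever $v_k$ is. Condition on all the $G_k$, and on all columns with $s_k>\epsilon'$. This determines $W_0$, and the remaining pairs $(H_k,v_k)$ keep their independent Gaussian laws. For each of them the second condition has probability at least $c^m$. Given $H_k$, the third has probability at least $1/2$, because a noncentral chi-square dominates a central one.

By (2) and Chernoff's bound, w.p. at least $1-\exp(-q(c\epsilon)^\nu)$ there are at least $q(c\epsilon)^\nu\ge qp^{1.1}$ critical indices. By (12), one of them has $|E_k|^2\le Cp^{0.6}\le\epsilon'^2$. Fix this $k$.

The residual $z_k$ is orthogonal to $\hat G_kh_k$, so the reaction term in (12) cannot remove the near singularity:
$$|\hat G_kh_k|^2=\langle\hat G_kh_k,(G_k^0+E_k)h_k\rangle\le3\epsilon'|\hat G_kh_k|.$$
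Hence $\hat s_k\le3\epsilon'$. Then (10) gives $|z_k|\le C\sqrt\Lambda\epsilon'$, and (12) gives $\|\hat G_k-G_k^0\|\le C\epsilon'$. Therefore
$$\sigma/2\le|y_k-G_k^0b_k|\le|z_k|+C\epsilon'|b_k|\le C\sqrt\Lambda\epsilon'=Cc_2\sigma.$$
This is false for small $c_2$. None of the events we used depends on $W$, and their failure probabilities sum to at most the stated bound. This proves the first claim.

*5) Almost every initialization.* Near an unstable fixed point, use normal coordinates, in which the differential is symmetric. Let $\mathcal U$ be the span of its eigenvectors with eigenvalues of modulus above one.

Take two points in a small enough closed ball. Suppose that the $\mathcal U$ component of their difference is at least as long as the orthogonal component. Then the same holds for their images, and the $\mathcal U$ component grows by a fixed factor. So the set of points whose orbits stay in the ball meets each translate of $\mathcal U$ at most once, and is null. The interiors of countably many such balls cover all unstable fixed points.

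It remains to check that preimages of null sets under $\mathcal T$ are null. The map is analytic. Its domain is connected, being the complement of an algebraic set of codimension $\nu\ge2$. At a given point of the domain, its Jacobian determinant is analytic in $(y_k)$ and equals one when all $y_k=0$. Given $(A_k)$, the vector $(y_k)$ has a density. So almost surely the determinant is not identically zero, and $\mathcal T$ is a local diffeomorphism off a null set. ∎

### C. Proof of the stability result, Theorem 2.3

Let $\mathcal G$ be the event that Lemmas 3.1 and 3.2 hold and $I_0$ is empty. By (9) it has the stated probability.

On $\mathcal G$ we have $\mathcal F=\nabla F/2$ near $W_0$, so $W_0$ is a fixed point. By Lemma 3.2 and (5), the eigenvalues $\lambda$ lie in $[q/2,3\kappa^2q]$. Those of the differential therefore lie in $[-1/2,\,1-\gamma/(2\kappa^2)]$.

Next consider any subspace of cost at most $F(0)$. By Lemma 3.1 it is represented by some $W$ with $|W|\le C\sigma$. Define $\Delta,I_1,I_2$ as before. For $k\notin I_2$, Taylor's theorem and (7) give
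$$\ell_k(H_kW)\ge\ell_k(H_kW_0)-2\langle\phi_k(H_kW_0),H_k\Delta\rangle+|\Pi_{G_k}^\perp H_k\Delta b_k^*|^2-Cw_k|H_k\Delta|^2.$$
For $k\in I_2$, the residual at $W_0$ has norm at most $Cs_k\theta_k\le C\rho^{-1}\theta_k|H_k\Delta|$. Since $\ell_k\ge0$, the inequality then fails by at most $C\rho^{-2}(1+\theta_k^2)|H_k\Delta|^2$.

On $I_1$ we have $\theta_k^2\le C(1+\rho^4\Lambda)$. Outside $I_1$ we have $\theta_k\le C$, and $\#(I_2\setminus I_1)=o(q)$. By item 2 of Lemma 3.1, the failures sum to at most $(C\rho^2+o(1))q|\Delta|^2$. Summing over $k$ cancels the linear terms and gives
$$F(W)\ge F(W_0)+(1-C\rho-o(1))\,q|\Delta|^2.$$
So the minimizer is unique and is given by $W_0$.

Finally, $|\hat x_k-x_k^*|\le2|b_k-b_k^*|+C\epsilon$, and (3) with Lemma 3.2 gives
$$|b_k-b_k^*|\le\frac{C}{s_k}\Big(|\Pi_{G_k}v_k|+\epsilon\xi_k\big(1+|v_k|/s_k\big)\Big).$$
The right side has second moment at most $C(\sigma^2/m+\epsilon^2)$. Since $|X^*|^2\ge q$, the error bound follows. ∎

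### D. Proof of the near-minimizer result, Theorem 2.4

We may assume $q\delta^2\ge1$. Put
$$a=\epsilon^{3d},\qquad t=\big(\epsilon^4a/(4\delta)\big)^{1/3}\ge1,\qquad\lambda=\epsilon^4/t^2.$$
We charge $\lambda$ for each large coefficient vector:
$$V=\inf_{W,B}\sum_k\Big(|y_k-(G_k+H_kW)b_k|^2+\lambda\mathbf 1_{|b_k|>t}\Big).\tag{13}$$
Let $\mathcal E_k$ be the event that the added constraint $|b_k|\le t$ strictly increases this infimum.

**Lemma 3.4.** *With these choices, $\sum_k\Pr(\mathcal E_k)\ge qa/t$.*

The proof is in Appendix C. Along a minimizing sequence for (13), eventually $|b_k|>t$ for every $k$ such that $\mathcal E_k$ holds. Hence $V-f_{\min}\ge\lambda\sum_k\mathbf 1_{\mathcal E_k}$, and
$$\mathbb E(V-f_{\min})\ge\lambda qa/t=4q\delta.$$
Removing column $k$ changes each of $V$ and $f_{\min}$ by at most $|y_k|^2$. By the Efron–Stein inequality, both have variance at most $Cq$. Thus, w.p. at least $1-C/(q\delta^2)$, we have $V-f_{\min}\ge3q\delta$ and $f_{\min}\le q$.

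The matrices $(U^*+U_\perp W)B$ are dense among those of rank at most $r$, and they satisfy $|b_k|\le|x_k|$. So every $X$ of rank at most $r$ has
$$V\le f(X)+\lambda\,\#\{k:|x_k|\ge t\}.$$
If $f(X)\le(1+\delta)f_{\min}$, this count is at least $2q\delta/\lambda=qa/(2t)$. Therefore
$$|X|^2\ge qat/2\ge4M^2qa^2\delta^{-1/3}.$$
Since $|X^*|^2\le M^2q$ and $a\delta^{-1/6}\ge1$, the triangle inequality finishes the proof. ∎

## Appendix A: Proof of Lemma 3.1

Assumption 2 gives $\log q\le m+\log n$, so $e^{-cn}\le C/q$.

*Item 1.* By (2), $\mathbb E\tau_k^{12}\le C$. Apply Chebyshev's inequality.

*Item 2.* Since $q\le2^mn/m$, there are at most $(eq/j)^j\le e^{jm+n/m}$ sets of size $j$. For each set, w.p. at least $1-2e^{-x^2/2}$, the singular values of $\sqrt mH_I$ lie within $\sqrt{jm}+x$ of $\sqrt{n-r}$. Take a union bound, with $x=2\sqrt{jm+n}$ for the first claim and $x=\sqrt n/4$ for the second.

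*Item 3.* Fix $(\alpha,\Delta)$ with $\alpha^2\sigma^2q+|\Delta B^*|^2=1$. The left side is a weighted sum of independent $\chi^2_{m-r}/m$ variables. The weights sum to one, and each is at most $M^2/q$. Bernstein's inequality and a $1/4$-net of size at most $9^{nr+1}$ give a uniform error of at most $r/m+C\Lambda^{-1/2}$, w.p. at least $1-e^{-n}$.

*Item 4.* Choose $s_0$ so that $\Pr(s_k<s_0\text{ or }|v_k|>1)\le8^{-m}$. The expected number of such indices is at most $4^{-m}n/m$. By Chernoff's bound, their number is below $x=n/(400m)$ w.p. at least $1-e^{-cn}$. If $\lceil x\rceil$ indices had $|H_kW|>s_0/2$, item 2 would give $xs_0^2/4\le C(n/m)|W|^2$. This is false for small $c_1$.

*Item 5.* We first show that, whp, for every $n\times2r$ matrix $O$ with orthonormal columns, at most $q/(4M^2)$ indices have $\sigma_{\min}(A_kO)<1/2$.

For fixed $O$, each index has $\sigma_{\min}(A_kO)<3/4$ w.p. at most $e^{-cm}$. More than $q/(8M^2)$ indices do so w.p. at most $2^qe^{-cmq}$. Take a union bound over a net of small constant radius and size $C^{nr}$. Whp the stack of all $A_k$ has squared norm at most $Cq$. So moving to the nearest net point changes $A_kO$ by more than $1/4$ for at most $q/(8M^2)$ indices.

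Now let $U$ be the subspace in item 5, with fitted columns $x_k$. By item 1, $\sum|A_k(x_k-x_k^*)|^2\le C\sigma^2q$ over the included columns. Apply the last claim to a space containing $U$ and $U^*$. The indices that are neither exceptional nor omitted have $\sum b_k^*b_k^{*\top}\succeq qI/2$. Hence $|\Pi_U^\perp U^*|\le C\sigma$, and so $|W|\le C\sigma$.

Let $I$ consist of the omitted index, $I_1(W)$, and the indices with $|H_kW|>\sqrt\sigma$. Then $\#I=o(q)$. Put $g_k=v_k-H_kWb_k^*$. Items 1 and 2 give
$$\sum_k|g_k|^2\le C\sigma^2q,\qquad\sum_{k\in I}|g_k|^2=o(\sigma^2q).$$
Outside $I$ we have $\|\Pi_{G_k+H_kW}-\Pi_{G_k}\|=o(1)$. By (3), the cost is at least $\sum_k|\Pi_{G_k}^\perp g_k|^2-o(\sigma^2q)$. Item 3 completes the proof. ∎

## Appendix B: Proofs of the Reference Point Results

**Proof of Lemma 3.2.** Condition on all $(G_k,v_k)$. Chevet's inequality and Gaussian concentration give, w.p. at least $1-e^{-cn}$ and for all $\Delta$,
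$$\sum_{\text{tame}}w_k|H_k\Delta|^2\le C\Big(\sum_{\text{tame}}w_k+\frac nm\max_{\text{tame}}w_k\Big)|\Delta|^2.$$
The sum of the weights is at most $Cq(\rho+\sigma)$ by Lemma 3.1. Their maximum is at most $C(1+\rho^4\Lambda)$. This proves item 1.

By (7), the map $D\mapsto\tilde\phi_k(D)+\Pi_{G_k}^\perp Db_k^*b_k^{*\top}$ is $Cw_k$-Lipschitz for tame $k$. So the inner product in item 2 is within $C\rho q|\Delta|^2$ of $\sum_{\text{tame}}|\Pi_{G_k}^\perp H_k\Delta b_k^*|^2$. Wild indices have $\tau_k^2\ge\rho^2/\epsilon$, so there are $o(q)$ of them. Items 2 and 3 of Lemma 3.1 now give both inequalities. A continuous strongly monotone map is a bijection, which proves item 2. The same argument applies to each field $\mathcal F^{(k)}$ that omits column $k$.

Conditionally, $\mathcal F(0)$ has independent Gaussian rows. Also $\sum_k|\tilde\phi_k(0)|^2\le C\sigma^2\sum_k\tau_k^6$. Thus, whp,
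$$|\mathcal F(0)|\le C\sqrt{n/m}\;\sigma\sqrt q=Cq\epsilon.$$
Each summand obeys the same bound, and hence so does $\mathcal F^{(k)}(0)$. Therefore $W_0$ and the zero $W^{(k)}$ of $\mathcal F^{(k)}$ have norm at most $C\epsilon$.

Set $W^{(k)}=0$ whenever that zero is not unique, does not exist or violates this bound. Then $W^{(k)}$ is independent of column $k$, and
$$\xi_k=1+|v_k|/\sigma+|H_kW^{(k)}|/\epsilon$$
has the stated independence and moments. Finally, item 2 and (8) give
$$|H_k(W_0-W^{(k)})|\le\frac2q\|H_k\|^2\,|\tilde\phi_k(H_kW^{(k)})|\le\frac C\Lambda\sqrt\Lambda\,\sigma\xi_k=C\epsilon\xi_k.\qquad∎$$

**Proof of Lemma 3.3.** Condition on all $(G_k,v_k)$ and on the tame $H_k$. We may assume that $\Psi$ is $(2/q)$-Lipschitz, that at most $N$ indices are wild, and that the tame stack has norm at most $C\sqrt q$. The stack $H$ of the wild $H_k$ still has independent $\mathcal N(0,1/m)$ entries.

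For fixed $R\in\mathcal P$, let
$$Y(R)=H(\Psi(Z)-W_0),\qquad Z=\sum_jH_j^\top R_j.$$
Gaussian integration by parts shows that block $k$ of $\mathbb EY(R)$ is $R_k\Gamma$, where
$$\Gamma_{ab}=\frac1m\sum_i\mathbb E\frac{\partial\Psi_{ib}}{\partial Z_{ia}},\qquad|\Gamma_{ab}|\le\frac2\Lambda.$$
If $\Psi$ is not smooth, mollify it and take a subsequential limit of $\Gamma$.

For $|\Theta|=1$, the gradient of $\langle\Theta,Y(R)\rangle$ with respect to $H$ has norm at most $C(\|H\|+\sqrt q)\sqrt N/q$. The Maurey–Pisier inequality [17] states that a locally Lipschitz function $g$ of a standard Gaussian vector satisfies
$$\|g-\mathbb Eg\|_{L^j}\le C\sqrt j\,\big\||\nabla g|\big\|_{L^j},\qquad j\ge2.$$
Take $j=mqp^{0.8}$, for which the $L^j$ norm of $\|H\|$ is at most $C\sqrt q$. By Markov's inequality, w.p. at least $1-e^{-j}$,
$$|\langle\Theta,Y(R)-\mathbb EY(R)\rangle|\le C\sqrt{j/m}\sqrt{N/q}=C\sqrt q\,p^{0.85}.$$

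Take a $1/2$-net for $\Theta$ and a $p\sqrt N$-net of $\mathcal P$. The logarithm of the number of pairs is at most $CNm\log(1/p)\le j/2$. The union bound therefore fails w.p. at most $e^{-j/2}\le p$. When Lemma 3.1 holds, $Y$ is $C$-Lipschitz in $R$. So the bound extends to all of $\mathcal P$, using the $\Gamma$ of the nearest net point. ∎

## Appendix C: Proof of Lemma 3.4

We first treat one column, with the cost of all the others summarized by a function $\Phi$.

**Lemma C.1.** *Let $L\ge1$ and $T\ge25$, and let $\Phi:\mathbb R^{m\times r}\to[0,\infty)$ have infimum zero. Suppose that whenever $\Phi(D)<4$, we have $|D|\le0.01$ and there is a matrix $P$ with*
$$\Phi(D+E)\le\Phi(D)+\langle P,E\rangle+L|E|^2\quad\text{for all }E.$$
*Put $\psi(D,b)=\Phi(D)+|y-(G+D)b|^2$. Then the set of $(G,y)$ with $|[G,y]|\le C$ and*
$$\inf_{D,\ |b|\le T}\psi\ \ge\ \inf\psi+\frac1{2T^2}$$
*has Lebesgue measure at least $(CL\sqrt m)^{-d}/T$.*

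*Proof.* Since $\Phi\ge0$, each such $P$ has $|P|\le4\sqrt L$. So $\min(\Phi,4)$ is continuous.

*Construction.* We use three parameters.

- The $m\times r$ matrix $K$ is supported on its first row and first column, and $|K-e_1e_1^\top|\le0.01$.
- The $m\times(r+1)$ matrix $Z$ has zero first row and first column, and $|Z-Z_0|\le0.01$, where $Z_0=4\sum_{i=2}^{r+1}e_ie_i^\top$.
- The scalar $\beta$ lies in $(0,1/(4T)]$.

The parameter set has dimension $d$ and volume at least $(C\sqrt m)^{-d}/T$. Define
$$h(K)=\max_{\|D\|\le1/2}\big(\|K+D\|^2-\Phi(D)\big).$$
Points with $\Phi\ge4$ give a negative value, while $h(K)\ge0.98^2$. So the maximum is attained at some $D=D(K)$ with $|D|\le0.01$ and $\Phi(D)\le0.08$.

Let $(s,u,w)$ be the top singular triple of $K+D$. Then $|s-1|\le0.02$, and we can choose signs so that $|u-e_1|,|w-e_1|\le0.03$. First order optimality forces $P=2suw^\top$. With $\zeta=(w,-\beta)$, set
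$$Y=-su\zeta^\top+\Pi_u^\perp Z\Pi_\zeta^\perp,\qquad[G,y]=Y+[K,0].$$
The matrix $Y$ is within operator distance $0.45$ of $Y_0=Z_0-e_1e_1^\top$. Within distance $1/2$ of $Y_0$, the least singular value is at most $3/2$ and the others are at least $7/2$. Hence $g(Y):=\sigma_{\min}^2(Y)$ equals $s^2|\zeta|^2$, with singular vectors along $u$ and $\zeta$.

*The gap.* For $\|D'\|\le1/2$, the definition of $h$ and the Cauchy–Schwarz inequality give
$$\psi(D',b)\ge\|K+D'\|^2+|y-(G+D')b|^2-h(K)\ge\frac{|Y(b,-1)|^2}{1+|b|^2}-h(K).$$
At $(D,w/\beta)$ the residual is $s\beta u$. So $\psi(D,w/\beta)=g(Y)-h(K)$, which is less than $1$.

If $|b|\le T$, the unit vector along $(b,-1)$ has last coordinate of modulus at least $1/(2T)$. The sine of its angle with $\zeta$ is then at least $1/(4T)$. So its Rayleigh quotient exceeds $g(Y)$ by at least $10/(16T^2)$. If instead $\|D'\|>1/2$, then $\psi\ge4$. Thus every constructed $(G,y)$ has the required gap.

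*The volume.* Take a second parameter triple, marked by primes, and put $\Delta=K'-K$. The support of $\Delta$ implies
$$\omega:=\max(|\Delta w|^2,|\Delta^\top u|^2)\ge|\Delta|^2/4.$$
Use $D+\alpha\Delta$ with $\alpha=1/(4L)$ in the definition of $h(K')$. Testing the operator norm against $w$ or $u$ gives
$$h(K')-h(K)\ge2su^\top\Delta w+(1+\alpha)^2\omega-L\alpha^2|\Delta|^2\ge2su^\top\Delta w+|\Delta w|^2+\frac{|\Delta|^2}{16L}.$$
Testing the least singular value against $\zeta$ gives
$$g([G-K',y])-g([G-K,y])\le2su^\top\Delta w+|\Delta w|^2.$$
Combine these two bounds, and add the version with the triples exchanged:
$$g([G-K',y])-g([G-K,y])+g([G'-K,y'])-g([G'-K',y'])\le-\frac{|\Delta|^2}{8L}.$$
All four matrices lie within distance $1/2$ of $Y_0$. There the spectral gap makes $\nabla g$ and the last singular vectors $C$-Lipschitz. So the left side is at least $-C|\Delta|\,|[G,y]-[G',y']|$.

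Hence $K$ is a $CL$-Lipschitz function of $(G,y)$. The same then holds for $Y$, $u$, $\zeta$ and $\beta$. It holds for $Z$ too, because $|\Pi_u^\perp(Z-Z')\Pi_\zeta^\perp|\ge|Z-Z'|/2$. The constructed set is thus mapped onto the parameter set by a $CL$-Lipschitz map, which gives the volume bound. ∎

**Proof of Lemma 3.4.** Let $f_k(W,B)$ be the sum in (13) without its $k$-th term, and let $V_k=\inf f_k$. Evaluating each $f_k$ along a minimizing sequence for (13) gives $\sum_kV_k\le(q-1)V$. So by Lemma 3.1,
$$\frac1q\sum_k\mathbb E(V-V_k)\ge\frac{\mathbb EV}q\ge0.9\sigma^2.\tag{14}$$

Put $\alpha_0=\sigma^2/50$. Let $S_k$ be the closure of $\{W:\inf_Bf_k(W,B)<V_k+\alpha_0\}$. By items 3 and 5 of Lemma 3.1, there is $\delta_0=o(1)$ such that the event
$$\mathcal A_k=\{|W|\le\delta_0\sigma\text{ for all }W\in S_k\}$$
holds whp. Both $S_k$ and $\mathcal A_k$ are independent of column $k$. For every $W\in S_k$ and every $b$,
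$$V-V_k\le\alpha_0+\lambda+|y_k-(G_k+H_kW)b|^2.\tag{15}$$

*Step 1: $S_k$ is often narrow.* Condition on the other columns and assume $\mathcal A_k$. Taking $b=b_k^*$ in (15) bounds the conditional mean of $V-V_k$ by $1.1\sigma^2$. For $w\in\{e_1,\dots,e_r,b_k^*/\sigma\}$, define
$$\omega(w)=\mathbb E\max_{W\in S_k}\langle u,H_kWw\rangle.$$
This does not depend on the unit vector $u$. Call $S_k$ *narrow* if all $r+1$ values are below a large constant $\omega_0$.

Suppose that $\omega(w)\ge\omega_0$ for one such $w$. Write $G_kw=x_0y_k+g$, where $x_0=0$ if $w=e_i$, and $x_0=1/\sigma$ if $w=b_k^*/\sigma$. In both cases $g\sim\mathcal N(0,I/m)$.

If $|g|\le\omega_0/2$, choose $x>x_0$ with $|xy_k-G_kw|=\omega(w)$, and set
$$u=(xy_k-G_kw)/\omega(w),\qquad b=w/x.$$
Then $|b|\le\max(M,|y_k|)$, and $u$ is independent of $H_k$. Choose $W\in S_k$ to maximize $\langle u,H_kWw\rangle$. This choice depends on $H_k$ only through $H_k^\top u$, which is independent of $\Pi_u^\perp H_k$. The residual in (15) is $(\omega(w)u-H_kWw)/x$. Using the Gaussian Poincaré inequality for its component along $u$, its mean square over $H_k$ is at most $2\delta_0^2\sigma^2|b|^2$.

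If $|g|>\omega_0/2$, use $b_k^*$ and a fixed $W\in S_k$. This case contributes at most $(C/\omega_0+o(1))\sigma^2$ to the mean squared residual.

So when $S_k$ is not narrow, the conditional mean of $V-V_k$ is at most $0.1\sigma^2$. The complement of $\mathcal A_k$ contributes at most $C/q=o(\sigma^2)$, since $V-V_k\le|y_k|^2$. By (14), the probability that $\mathcal A_k$ holds and $S_k$ is narrow, averaged over $k$, is at least $0.7$.

Let $\Sigma=(I+b_k^*b_k^{*\top}/\sigma^2)^{1/2}$, so that $|D\Sigma|^2=|D|^2+|Db_k^*|^2/\sigma^2$. On the event just described, Chevet's and Markov's inequalities give a constant $C_2$ such that, with conditional probability at least $0.9$,
$$|H_kW\Sigma|\le C_2\quad\text{for all }W\in S_k.\tag{16}$$

*Step 2: Lemma C.1 applies.* Put $c_3=0.01/C_2$ and rescale by
$$\tilde D=c_3D\Sigma,\quad\tilde G=c_3G_k\Sigma,\quad\tilde y=\frac{2y_k}{\sqrt{\alpha_0}},\quad b=\frac{c_3\sqrt{\alpha_0}}2\,\Sigma\tilde b.$$
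Define
$$\Phi(\tilde D)=\frac4{\alpha_0}\Big(\inf\{f_k(W,B):H_kW=D\}-V_k\Big).$$
Assume (16) and the conclusions of Lemma 3.1. Then $\Phi(\tilde D)<4$ implies $|\tilde D|\le0.01$.

Take any $(W,B)$ with $f_k(W,B)<V_k+\alpha_0$. Replacing one $b_j$ by $b_j^*$ cannot lower $f_k$ by more than $\alpha_0$. Hence $|b_j|\le C$ for $j\notin I_1(W)\cup\{k\}$. Now move $W$ as in (6), keeping $B$ fixed. This bounds $\Phi$ from above by a nonnegative quadratic whose second order part is at most $L|\tilde E|^2$, where
$$L=C\Lambda/\sigma^2=C\epsilon^{-2}.$$
Nonnegativity bounds its linear coefficient. A subsequential limit along a minimizing sequence therefore gives the required $P$.

The event that $\Phi$ satisfies the hypotheses of Lemma C.1 depends only on $H_k$ and the other columns. Its probability, averaged over $k$, is at least $1/2$.

*Step 3: the probability of $\mathcal E_k$.* Since $\Sigma\succeq I$, the bound $|b|\le t$ implies $|\tilde b|\le T:=Ct/\sigma$. In the original units, the gap in Lemma C.1 is $c\sigma^4/t^2$, which exceeds $\lambda$. So $\mathcal E_k$ holds on the set given by that lemma.

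On that set, $|G_k|\le C$ and $|v_k|\le|y_k|+|G_kb_k^*|\le C\sigma$. Also $\det\Sigma\le C/\sigma$. The density of $(\tilde G,\tilde y)$ there is therefore at least $(cm)^{d/2}\sigma^m$. This pair is independent of $\Phi$, so
$$\frac1q\sum_k\Pr(\mathcal E_k)\ge\frac{(cm)^{d/2}\sigma^m}{2T(CL\sqrt m)^d}\ge\frac{(c\epsilon^2)^d\sigma^{m+1}}t\ge\frac{\epsilon^{3d}}t.$$
The last step uses $\sigma\ge\epsilon$, $m+1\le0.6d$ and $\epsilon\le1/C_0$. ∎
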